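# Fast-Rate PAC-Bayesian Contrastive Unsupervised Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive unsupervised representation learning (CURL) trains a feature map on similar pairs so that a linear classifier can later succeed on top of it. Nozawa et al. (2020) justified this procedure with a PAC-Bayes bound. That bound needs bounded features and $m$ independent tuples, degrades exponentially with the number $k$ of negative samples, and is of order $\sqrt{\mathrm{KL}/m}$ even for a perfect representation. For the logistic loss, we prove a bound whose complexity term is of order $\mathrm{KL}/m$. It controls the error on the full task with $C$ equiprobable classes, for unbounded features, at the price of a factor $1+(C-1)/k$. The rate and the factor are optimal up to constants. The rate persists with in-batch negative samples, for every batch size and temperature, although the contrastive loss itself may then fail to generalise.

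## 1 INTRODUCTION

Contrastive methods learn features by asking a model to recognise, among several candidates, the one that is similar to a given anchor. The other candidates, called negative samples, are drawn at random. Current systems use many of them and take them from the other pairs of the batch (Chen et al., 2020).

Arora et al. (2019) explained the usefulness of such features through a model with latent classes, and Nozawa et al. (2020) turned that analysis into a PAC-Bayes bound. Both arguments have two steps: the empirical contrastive loss is compared with its expectation, and the expectation is compared with a supervised loss.

This route is costly for two reasons. First, some negative samples share the class of the anchor, so the contrastive loss has a positive floor. The usual fast rates, which need a loss near zero, do not apply. Second, with in-batch negative samples, one rare input can change the loss of every anchor.

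**Our contributions.** We bound the supervised loss without passing through the expected contrastive loss.

- Theorem 5 improves the complexity term of Nozawa et al. (2020) from $\sqrt{\mathrm{KL}/m}$ to $\mathrm{KL}/m$. It also bounds the classification error on the full task, with no assumption on the norm of the features.
- Theorem 6 gives the same rate from only $m$ pairs whose negative samples are recycled. The latent classes may be arbitrarily dependent.
- Proposition 8 shows that the iid bound is tight up to constants, that it is false for the hinge loss, and that the two-step route cannot yield Theorem 6.

## 2 CONTRASTIVE UNSUPERVISED REPRESENTATION LEARNING

### 2.1 LEARNING FRAMEWORK

**Latent classes and data distributions.** We work in the model of Arora et al. (2019). Let $\rho$ be a distribution with full support on a countable set $\mathcal C$ of classes. Each class $c$ has an input distribution $\mathcal D_c$ on $X$. When $\mathcal C$ is finite, we write $C=|\mathcal C|\ge2$ and $\rho_{\min}=\min_c\rho(c)$.

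To generate a tuple $z=(x,x^+,x_1^-,\dots,x_k^-)\sim\mathcal U$, draw $c_0,\dots,c_k$ independently from $\rho$. Then draw $x,x^+\sim\mathcal D_{c_0}$ and $x_j^-\sim\mathcal D_{c_j}$ independently. The training set is $U=(z_i)_{i\le m}\sim\mathcal U^m$.

**Contrastive loss.** Let $\mathcal F$ be a class of maps $f:X\to\mathbb R^d$, with $(f,x)\mapsto f(x)$ measurable. We use the logistic loss in natural logarithms, any temperature being absorbed in $f$:
$$\ell(f,z)=\ln\Big(1+\sum_{j=1}^k e^{f(x)\cdot[f(x_j^-)-f(x^+)]}\Big).$$
Its expectation is $L_{\rm un}(f)$ and its average over $U$ is $\widehat L_{\rm un}(f)$.

Let $N=\#\{0\le j\le k:c_j=c_0\}$, and let $N_i$ be its value for $z_i$. The collision probability, the *collision floor* and the empirical floor are
$$\tau_k=\Pr(N>1),\qquad h=\mathbb E\ln N,\qquad \hat h=\frac1m\sum_{i=1}^m\ln N_i .$$
None of them depends on $f$.

**Supervised losses.** A task is a finitely supported distribution $\pi$ on $\mathcal C$. Weights $w=(w_c)$ define the linear classifier
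$$q_{\pi,w}(c\mid x)=\frac{\pi(c)\,e^{w_c\cdot f(x)}}{\sum_{c'}\pi(c')\,e^{w_{c'}\cdot f(x)}}.$$
Let $\phi_0(q)=-\ln q$. For $\lambda>0$, let $\phi_\lambda(q)=(1-q^\lambda)/\lambda$ be the generalised cross-entropy (Zhang and Sabuncu, 2018). Set
$$L_\lambda(f;\pi,w)=\mathbb E_{c\sim\pi}\,\mathbb E_{x\sim\mathcal D_c}\,\phi_\lambda\big(q_{\pi,w}(c\mid x)\big).$$
Let $R(f;\pi,w)$ be the error probability of $\arg\max_c q_{\pi,w}(c\mid x)$, with ties counted as errors.

An error forces $q\le1/2$, and $u\mapsto1-e^{-\lambda u}$ is concave. Hence
$$R\le\frac{\lambda L_\lambda}{1-2^{-\lambda}},\qquad\text{and}\qquad L_0\le\frac{b\,\lambda L_\lambda}{1-e^{-\lambda b}}\quad\text{if }-\ln q\le b\text{ always}.\tag{1}$$

**Mean and one-shot classifiers.** The mean classifier has weights $\mu_c=\mathbb E_{x\sim\mathcal D_c}f(x)$, when these exist. The one-shot classifier has weights $\tilde w_c=f(\tilde x_c)$, where the $\tilde x_c\sim\mathcal D_c$ are independent. It needs one label per class, and its expected error bounds the error of the best linear classifier.

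Let $\pi$ be the empirical distribution of $c_0,\dots,c_k$. The losses averaged over this random task are
$$L_\lambda^{\rm avg}(f)=\mathbb E_\pi\mathbb E_{\tilde w}L_\lambda(f;\pi,\tilde w),\qquad L^\mu_{\rm avg}(f)=\mathbb E_\pi L_0(f;\pi,\mu).$$
For finite $\mathcal C$ we also consider the full task:
$$R_{\rm all}(f)=\mathbb E_{\tilde w}R(f;\rho,\tilde w),\qquad L^\mu_{\rm all}(f)=L_0(f;\rho,\mu).$$
Since $L_0$ is convex in $w$, we have $L^\mu_{\rm avg}\le L_0^{\rm avg}$.

For $k=1$, we have $L^\mu_{\rm avg}=(1-\tau_1)L^\mu_{\sup}$, where $L^\mu_{\sup}$ is the average loss of the mean classifier on balanced binary tasks. Nozawa et al. weight the two classes in proportion to $\rho$. This changes nothing for uniform $\rho$ and at most doubles the loss otherwise.

### 2.2 GENERALISATION GUARANTEES

Fix a prior $\mathcal P$ on $\mathcal F$ and $\delta\in(0,1)$. A loss evaluated at a posterior $\mathcal Q$ denotes its mean over $f\sim\mathcal Q$. We write
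$$\varepsilon(\mathcal Q)=\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta}{m}.$$
In our units, the result to be improved reads as follows.

**Theorem 1** (Nozawa et al., 2020). *Let $k=1$ and $\lambda>0$. Assume $\|f(\cdot)\|\le B$ on $\mathcal F$, and set $b=\ln(1+ke^{2B^2})$. With probability at least $1-\delta$, for all $\mathcal Q$,*
$$(1-\tau_1)L^\mu_{\sup}(\mathcal Q)\le b\,\frac{1-\exp\big(-\lambda\widehat L_{\rm un}(\mathcal Q)-\varepsilon(\mathcal Q)\big)}{1-e^{-\lambda b}}-h.\tag{2}$$

Their version for general $k$ has the same right-hand side. Its left-hand side is a lower bound on the contribution of the event $N=1$ to $L^\mu_{\rm avg}$. It carries the factor $1-\tau_k$, which equals $(1-1/C)^k$ for uniform $\rho$.

Optimising $\lambda$ in (2) amounts to inverting a binary relative entropy (Germain et al., 2009). Even when $\widehat L_{\rm un}(\mathcal Q)=h$, the result is $(1+o(1))\sqrt{2h(b-h)\varepsilon}$ as $\varepsilon\to0$.

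Later work has refined each of the two steps.

**From contrastive to supervised loss.** Nozawa and Sato (2021) and Ash et al. (2022) treat the full task. For uniform $\rho$, the latter multiply $L_{\rm un}-h$ by a factor of order $(1-\tau_k)^{-1}\lceil C\ln C/k\rceil$. Awasthi et al. (2022, Appendix C) obtain a factor that does not increase with $k$. Bao et al. (2022) prove an additive bound that depends on $B$. Closest to our work, Wang et al. (2026) bound the classification error by a multiple of $L_{\rm un}-h$, and then add a Rademacher term of the usual square-root order for bounded features.

**From empirical to expected contrastive loss.** Lei et al. (2023) make the dependence on $k$ logarithmic for iid tuples. Their optimistic rates are fast when the contrastive loss is near zero, which the floor prevents. For tuples recycled from $m$ labelled points, Hieu and Ledent (2026) obtain deviations that scale as $\sqrt{k/m}$. Van Elst and Ghoshdastidar (2025) give PAC-Bayes bounds with in-batch negative samples; their bounded-difference constant is $4B^2+k\ln\frac{k+e^{2B^2}}{k+1}$. Li et al. (2026) and Whiteley (2026) study generalisation with retrieval and similarity search in view. Several of these works allow more general positive pairs than the latent class model does.

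To our knowledge, no earlier bound on downstream classification in this model has a complexity term of order $\mathrm{KL}/m$ above the collision floor.

## 3 PAC-BAYES ANALYSIS

We use the standard change of measure argument (see Catoni, 2007).

**Lemma 2.** *Suppose $\mathbb E_Ue^{Y(f,U)}\le1$ for every $f$. There is a random variable $W$ such that $\mathbb EW\le0$, $\Pr(W>\ln\frac1\delta)\le\delta$, and $\mathbb E_{f\sim\mathcal Q}Y\le\mathrm{KL}(\mathcal Q\|\mathcal P)+W$ for all $\mathcal Q$.*

*Proof.* Take $W=\ln\mathbb E_{f\sim\mathcal P}e^Y$, so that $\mathbb Ee^W\le1$. The three claims follow from the inequalities of Jensen, Markov and Donsker–Varadhan, respectively. ∎

### 3.1 FROM CONTRASTIVE TO SUPERVISED LOSSES

The next lemma bounds an exponential moment of the contrastive loss *above its floor* by a supervised loss. Its ingredients have precedents. Exchangeability of the candidates underlies mutual information bounds (Poole et al., 2019). Awasthi et al. (2022) replace a class by a random representative. Fractional moments are the classical route to fast rates for unbounded logarithmic losses (Zhang, 2006; Grünwald and Mehta, 2020).

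**Lemma 3.** *Fix $f$ and labelled candidates $(x'_j,c_j)_{j=0}^k$. Let $n_c$ be the number of candidates of class $c$, let $\pi(c)=n_c/(k+1)$, and set*
$$p_j(x)=\frac{e^{f(x)\cdot f(x'_j)}}{\sum_{l}e^{f(x)\cdot f(x'_l)}}.$$
*Draw $I$ uniformly from $\{0,\dots,k\}$, draw $x\sim\mathcal D_{c_I}$, and set $\xi=-\ln p_I(x)-\ln n_{c_I}$. For each class present, independently draw a uniform index $J_c$ of that class, and set $w_c=f(x'_{J_c})$. Then, for $\lambda>0$ and $\eta=\lambda/(1+\lambda)$,*
$$\mathbb Ee^{-\eta\xi}\le\big(1-\lambda\,\mathbb E_wL_\lambda(f;\pi,w)\big)^{1-\eta}.$$
*Moreover, $\mathbb E\xi\ge\mathbb E_wL_0(f;\pi,w)$.*

*Proof.* Draw $c\sim\pi$ and $x\sim\mathcal D_c$ independently of the indices $(J_{c'})$. Then $(J_c,x)$ has the law of $(I,x)$, so we may take $I=J_c$. Define
$$Z=\sum_{c'}n_{c'}\,p_{J_{c'}}(x),\qquad q=q_{\pi,w}(c\mid x)=\frac{n_c\,p_{J_c}(x)}{Z}.$$
Thus $e^{-\xi}=Zq$. Averaging over the indices gives $\mathbb E[Z\mid x]=\sum_jp_j(x)=1$. Since $\eta/(1-\eta)=\lambda$, Hölder's inequality yields
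$$\mathbb E[Z^\eta q^\eta]\le(\mathbb EZ)^\eta\,(\mathbb Eq^\lambda)^{1-\eta}=\big(1-\lambda\,\mathbb E\phi_\lambda(q)\big)^{1-\eta}.$$
The last claim follows from $\xi=-\ln q-\ln Z\ge-\ln q+1-Z$. ∎

We next pass from the random task to the full one. Part (b) is needed in Section 3.3.

**Lemma 4.** *Fix $f$, $w$ and $\lambda\in[0,1]$.*

*(a) Let $\mathcal C$ be finite, and let $\pi$ be the empirical distribution of $k+1$ independent draws from $\rho$. Then*
$$L_\lambda(f;\rho,w)\le\gamma\,\mathbb E_\pi L_\lambda(f;\pi,w),\qquad \gamma=1+\frac{1/\rho_{\min}-1}{k}.$$

*(b) Let $m\ge3$ and $k\le m-1$. Consider a list of $m$ classes with empirical distribution $\hat\rho$ and smallest nonzero multiplicity $m_*$. Let $\pi$ be the empirical distribution of $k+1$ draws without replacement from the list. Then*
$$L_\lambda(f;\hat\rho,w)\le\hat\gamma\,\mathbb E_\pi L_\lambda(f;\pi,w),\qquad \hat\gamma=1+\frac{m-1-k}{m-2}\cdot\frac{(m-1)/m_*-1}{k}.$$

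*Proof.* There is a positive measure $\nu_\lambda$ on $(0,1]$ such that, for all $u\ge0$,
$$\phi_\lambda\Big(\frac1{1+u}\Big)=\int\frac{tu}{1+tu}\,\nu_\lambda(dt).\tag{3}$$
Indeed, $\nu_0(dt)=dt/t$, and $\nu_1$ is the unit mass at $1$. For $0<\lambda<1$, take $\lambda\nu_\lambda$ to be the law of $T\sim\mathrm{Beta}(\lambda,1-\lambda)$. Euler's integral gives $\mathbb E(1+Tu)^{-1}=(1+u)^{-\lambda}$, which is (3).

(a) By exchangeability, we may take the class $c\sim\pi$ to be the first draw $c_0$. Condition on $c_0=c$ and on $x$. Put $a(c)=0$ and $a(c')=e^{(w_{c'}-w_c)\cdot f(x)}$ for $c'\ne c$. Let
$$A=\sum_{j=1}^ka(c_j),\qquad\alpha=\sum_{c'}\rho(c')a(c'),\qquad s=\rho(c)+\alpha.$$
Then $1/q_{\pi,w}(c\mid x)=1+A/N$ and $1/q_{\rho,w}(c\mid x)=1+\alpha/\rho(c)$. By (3), it suffices to prove
$$\mathbb E\frac{A}{N+A}\ge\frac1\gamma\cdot\frac\alpha s\tag{4}$$
for every function $a$ that vanishes at $c$ and is positive elsewhere. One then applies (4) to $ta$ and integrates against $\nu_\lambda$.

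For $c'\ne c$ we have $\rho_{\min}(1+a(c'))\le s$. Also, $N+A=1+\sum_{j=1}^k\big(a(c_j)+\mathbf 1[c_j=c]\big)$, and each summand has mean $s$. Therefore
$$\mathbb E[A(N+A)]=k\,\mathbb E\big[a(c_1)(1+a(c_1))\big]+k(k-1)\alpha s\le k^2\gamma\,\alpha s.$$
By Cauchy–Schwarz,
$$(k\alpha)^2=(\mathbb EA)^2\le\mathbb E\Big[\frac A{N+A}\Big]\,\mathbb E[A(N+A)],$$
which proves (4).

(b) Write the list as $c_1,\dots,c_m$, with multiplicities $m_c$. Condition on the first index drawn, of class $c$, and on $x$. Let $A$ be the sum of $a$ over the other $k$ draws. Now set $\alpha=\sum_{j\le m}a(c_j)$ and $s=m_c+\alpha$. As before, it suffices to prove (4) with $\hat\gamma$ in place of $\gamma$.

Each remaining index is drawn with probability $p=k/(m-1)$. Given that it is drawn, any further index is drawn with probability $\theta=(k-1)/(m-2)$. Hence $\mathbb EA=p\alpha$. Using $m_*(1+a(c_j))\le s$ for $c_j\ne c$, we get
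$$\begin{aligned}\mathbb E[A(N+A)]&=p\sum_ja(c_j)\big[1+a(c_j)+\theta\,(s-1-a(c_j))\big]\\&\le p\,\alpha s\Big(\frac{1-\theta}{m_*}+\theta\Big)=p^2\hat\gamma\,\alpha s.\end{aligned}$$
Cauchy–Schwarz concludes the proof. ∎

### 3.2 FAST RATES FOR REPRESENTATION LEARNING

Our main result places the floor inside the exponential. Define
$$\Psi_\lambda(\mathcal Q)=1-\exp\Big(-\lambda\big[\widehat L_{\rm un}(\mathcal Q)-\hat h\big]-(1+\lambda)\,\varepsilon(\mathcal Q)\Big).$$

**Theorem 5.** *Let $k\ge1$ and $\lambda>0$, and let $\mathcal P$ be a prior on a class $\mathcal F$ of possibly unbounded maps. With probability at least $1-\delta$ over $U\sim\mathcal U^m$, for all $\mathcal Q$,*
$$L_\lambda^{\rm avg}(\mathcal Q)\le\frac{\Psi_\lambda(\mathcal Q)}{\lambda}\le\widehat L_{\rm un}(\mathcal Q)-\hat h+\Big(1+\frac1\lambda\Big)\varepsilon(\mathcal Q).\tag{5}$$
*On the same event, the following hold.*

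*(i) If $\|f(\cdot)\|\le B$ on $\mathcal F$ and $b=\ln(1+ke^{2B^2})$, then*
$$L^\mu_{\rm avg}(\mathcal Q)\le b\,\frac{\Psi_\lambda(\mathcal Q)}{1-e^{-\lambda b}}.$$
*For finite $\mathcal C$, the loss $L^\mu_{\rm all}(\mathcal Q)$ is at most $\gamma$ times this bound.*

*(ii) If $\mathcal C$ is finite and $\lambda\le1$, then, with no bound on the features,*
$$R_{\rm all}(\mathcal Q)\le\gamma\,\frac{\Psi_\lambda(\mathcal Q)}{1-2^{-\lambda}}.$$

*Proof.* Let $\eta=\lambda/(1+\lambda)$, and set
$$\xi_i(f)=\ell(f,z_i)-\ln N_i,\qquad G(f)=1-\lambda L^{\rm avg}_\lambda(f)\in(0,1].$$
A tuple can be generated in three stages: draw $k+1$ independent labelled candidates, choose one uniformly as the positive sample, and draw the anchor from its class. Given the candidates, $\xi_i$ is then the variable $\xi$ of Lemma 3.

Given only the classes of the candidates, the points $x'_{J_c}$ are independent with laws $\mathcal D_c$. The weights of Lemma 3 are therefore one-shot weights. Averaging that lemma over the candidates and using the concavity of $t\mapsto t^{1-\eta}$, we obtain
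$$\mathbb Ee^{-\eta\xi_i(f)}\le G(f)^{1-\eta}.$$
The tuples are independent, so Lemma 2 applies to
$$Y(f,U)=-\eta\sum_{i=1}^m\xi_i(f)-m(1-\eta)\ln G(f).\tag{6}$$
We may assume that $\widehat L_{\rm un}(\mathcal Q)$ and $\varepsilon(\mathcal Q)$ are finite, since (5) is trivial otherwise. Divide the conclusion of Lemma 2 by $m(1-\eta)$ and use Jensen's inequality. With probability at least $1-\delta$, for all such $\mathcal Q$,
$$\ln\mathbb E_{\mathcal Q}G\ge\mathbb E_{\mathcal Q}\ln G\ge-\lambda\big[\widehat L_{\rm un}(\mathcal Q)-\hat h\big]-(1+\lambda)\varepsilon(\mathcal Q).$$
This is the first inequality of (5). The second follows from $1-e^{-u}\le u$.

For (i), every class present has $\pi(c)\ge1/(k+1)$, so $-\ln q_{\pi,\tilde w}(c\mid x)\le b$. Combine $L^\mu_{\rm avg}\le L^{\rm avg}_0$ with (1) and (5). Lemma 4(a), applied to $L_0$ with $w=\mu$, gives the bound on $L^\mu_{\rm all}$.

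For (ii), apply Lemma 4(a) to each value of $\tilde w$, average, and use (1) and (5). ∎

**Comparison with Theorem 1.** Taking $\lambda=1/b$ in (i) and $\lambda=1$ in (ii) gives, respectively,
$$L^\mu_{\rm avg}(\mathcal Q)\le1.59\,\big[\widehat L_{\rm un}(\mathcal Q)-\hat h+(b+1)\,\varepsilon(\mathcal Q)\big],$$
$$R_{\rm all}(\mathcal Q)\le2\gamma\,\big[\widehat L_{\rm un}(\mathcal Q)-\hat h+2\,\varepsilon(\mathcal Q)\big].\tag{7}$$
The first inequality bounds the same quantity as (2). At the floor, it is linear in $\varepsilon$, whereas (2) is of order $\sqrt\varepsilon$. When collisions are negligible, part (i) reduces to (2) with $\varepsilon$ multiplied by $1+\lambda$.

For uniform $\rho$, we have $\gamma=1+(C-1)/k$. With $C=100$ and $k=512$, this is below $1.2$, while $(1-\tau_k)^{-1}$ exceeds $170$.

**The empirical floor.** The number $\hat h$ is not observed, but it does not affect the minimisation of the bound. To certify a value from $\rho$ alone, we use the lower-tail inequality $\Pr(\bar V\le\mathbb EV-t)\le e^{-mt^2/(2\mathbb EV^2)}$ for the mean $\bar V$ of $m$ iid nonnegative variables (Maurer, 2003). With probability at least $1-\delta$, it gives
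$$\hat h\ge h-\sqrt{2h\ln(k+1)\ln(1/\delta)/m}.$$
This correction involves neither $\mathrm{KL}$ nor $B$. It is absent from Corollaries 7 and 9.

**Population bounds.** The last claim of Lemma 3 gives $L_0^{\rm avg}\le L_{\rm un}-h$. With Lemma 4(a), we obtain
$$L^\mu_{\rm all}(f)\le\gamma\,\big(L_{\rm un}(f)-h\big).\tag{8}$$
For uniform $\rho$, this removes both $(1-\tau_k)^{-1}$ and $\ln C$ from the factor of Ash et al. (2022).

Inequality (5) also combines with the argument of Wang et al. (2026) for the rule $\arg\max_c w_c\cdot f(x)$. Let $M_c$ count the negative samples of class $c$. If the rule prefers $c'$ to the true class $c$, then $q_{\pi,w}(c\mid x)\le\frac{1+M_c}{1+M_c+M_{c'}}$. Its one-shot error is thus at most $L^{\rm avg}_\lambda/\kappa_\lambda$, where
$$\kappa_\lambda=\min_{c\ne c'}\mathbb E\,\phi_\lambda\Big(\frac{1+M_c}{1+M_c+M_{c'}}\Big).$$
As $\lambda\to0$, this recovers their leading constant.

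### 3.3 RECYCLING THE NEGATIVE SAMPLES

We now observe only $m\ge3$ pairs $(x_i,x_i^+)$, with latent classes $c_i$. We make one assumption.

**Assumption A.** Given $V=(c_i,x_i^+)_{i\le m}$, the anchors $x_i$ are independent, with laws $\mathcal D_{c_i}$.

This holds for iid pairs from the latent class model. The law of $V$ is otherwise free, so the classes may form any time series.

Let $1\le k\le m-1$, and let $S$ be a uniformly random subset of $\{1,\dots,m\}$ of size $k+1$. Each anchor in the batch $S$ is compared with all the positive samples in it. The loss and its floor are
$$\widehat L_{\rm rec}(f)=\mathbb E_S\,\frac1{k+1}\sum_{i\in S}\ln\sum_{j\in S}e^{f(x_i)\cdot[f(x_j^+)-f(x_i^+)]},$$
$$\hat h_{\rm rec}=\mathbb E_S\,\frac1{k+1}\sum_{i\in S}\ln\#\{j\in S:c_j=c_i\}.$$
Let $\Psi^{\rm rec}_\lambda$ be $\Psi_\lambda$ with these quantities in place of $\widehat L_{\rm un}$ and $\hat h$.

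Define $\hat\rho$, $m_*$ and $\hat\gamma$ from $c_1,\dots,c_m$ as in Lemma 4(b). Let $\hat w_c=f(x^+_{J_c})$, where the $J_c$ are independent and uniform on $\{i:c_i=c\}$. Let $\hat\mu_c=\mathbb E_{J_c}\hat w_c$ be the class means of the positive samples. Finally, set $R_{\rm rec}(f)=\mathbb E_{\hat w}R(f;\hat\rho,\hat w)$. This is an error probability on fresh inputs.

**Theorem 6.** *Let Assumption A hold, let $\lambda\in(0,1]$, and let $\mathcal P$ be a prior that may depend on $V$. With probability at least $1-\delta$, for all $\mathcal Q$,*
$$R_{\rm rec}(\mathcal Q)\le\hat\gamma\,\frac{\Psi^{\rm rec}_\lambda(\mathcal Q)}{1-2^{-\lambda}}.$$
*If $\|f(\cdot)\|\le B$ on $\mathcal F$ and $\hat b=\ln(1+\frac m{m_*}e^{2B^2})$, then on the same event*
$$\mathbb E_{f\sim\mathcal Q}L_0(f;\hat\rho,\hat\mu)\le\hat\gamma\,\hat b\,\frac{\Psi^{\rm rec}_\lambda(\mathcal Q)}{1-e^{-\lambda\hat b}}.$$
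*For the full batch $k=m-1$, we have $\hat\gamma=1$.*

*Proof.* Condition on $V$ throughout, and let $\eta=\lambda/(1+\lambda)$. For $i\in S$, set
$$\xi_{S,i}=\ln\sum_{j\in S}e^{f(x_i)\cdot[f(x_j^+)-f(x_i^+)]}-\ln\#\{j\in S:c_j=c_i\},$$
and let $\xi_i=\mathbb E_S[\xi_{S,i}\mid i\in S]$.

Drawing a uniform index and then a uniform batch containing it is the same as drawing $S$ and then a uniform $I\in S$. Hence $\frac1m\sum_i\xi_i=\widehat L_{\rm rec}(f)-\hat h_{\rm rec}$.

Each $\xi_i$ is a function of $x_i$ alone, so these variables are independent. The inequality of arithmetic and geometric means, followed by Jensen's inequality, gives
$$\mathbb Ee^{-\eta\sum_i\xi_i}=\prod_i\mathbb Ee^{-\eta\xi_i}\le\Big(\frac1m\sum_i\mathbb Ee^{-\eta\xi_i}\Big)^m\le\Big(\mathbb E_S\,\mathbb E_{I\in S}\,\mathbb E_{x_I}e^{-\eta\xi_{S,I}}\Big)^m.$$

For each $S$, apply Lemma 3 to the candidates $(x_j^+,c_j)_{j\in S}$, and call their class distribution $\pi_S$. Given $\pi_S$, the parts of $S$ in the different classes are independent uniform subsets. The representatives chosen in Lemma 3 are therefore independent and uniform in their whole classes. They have the law of $\hat w$ on the support of $\pi_S$.

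By concavity, the last display is at most $G(f)^{(1-\eta)m}$, where
$$G(f)=1-\lambda\,\mathbb E_S\mathbb E_{\hat w}L_\lambda(f;\pi_S,\hat w)$$
and $\hat w$ is independent of $S$. Lemma 2 thus applies to (6) with these $\xi_i$ and $G$. As in Theorem 5, it gives $1-\mathbb E_{\mathcal Q}G\le\Psi_\lambda^{\rm rec}(\mathcal Q)$ for all $\mathcal Q$, with conditional probability at least $1-\delta$. Lemma 4(b) then yields
$$\lambda\,\mathbb E_{\mathcal Q}\mathbb E_{\hat w}L_\lambda(f;\hat\rho,\hat w)\le\hat\gamma\,\Psi_\lambda^{\rm rec}(\mathcal Q).$$
Both claims follow from (1). For the second, we also use $-\ln q_{\hat\rho,\hat w}\le\hat b$ and the convexity of $L_0$ in the weights. Finally, integrate over $V$. ∎

For equiprobable classes, we obtain a certificate that can be computed without labels.

**Corollary 7.** *Let the pairs be iid from the latent class model with uniform $\rho$, and let $k=m-1$. Assume $\zeta=\sqrt{2C\ln(C/\delta)/m}<1$. With probability at least $1-2\delta$, for all $\mathcal Q$, the error of $q_{\hat\rho,\hat w}$ under the true class distribution $\rho$, averaged over $f\sim\mathcal Q$ and $\hat w$, is at most*
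$$\frac2{1-\zeta}\Big[\widehat L_{\rm rec}(\mathcal Q)-\ln\frac mC+2\,\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\ln\frac1\delta}m\Big].$$

*Proof.* We have $\hat h_{\rm rec}=\ln(m/C)+\mathrm{KL}(\hat\rho\|\rho)\ge\ln(m/C)$. By the multiplicative Chernoff bound, $\hat\rho(c)\ge(1-\zeta)/C$ for all $c$, except with probability at most $Ce^{-\zeta^2m/(2C)}=\delta$. On that event, the error under $\rho$ is at most $R_{\rm rec}/(1-\zeta)$. Apply Theorem 6 with $\lambda=1$. ∎

The discarded term $\mathrm{KL}(\hat\rho\|\rho)$ has expectation at most $(C-1)/m$, by comparison with the $\chi^2$-divergence. Since the certificate holds for all $\mathcal Q$, the posterior may be trained with any objective and any batch size.

### 3.4 TIGHTNESS OF THE BOUNDS

Let $R^*(f)$ be the smallest error on the full task among all classifiers, linear or not, that see only $f(x)$. The following result is proved in Appendix A.

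**Proposition 8.** *Let $\rho$ be uniform.*

*(a) For every $C$ and $k$, inequality (8) fails for some class distributions and some $f$ if $\gamma$ is replaced by a number smaller than $3\gamma/4$.*

*(b) Let $C$ be even, $k,m\ge1$ and $K,\epsilon>0$. There are class distributions and a prior such that, with probability at least $1/2$, some $\mathcal Q$ satisfies*
$$\mathrm{KL}(\mathcal Q\|\mathcal P)\le K,\qquad\widehat L_{\rm un}(\mathcal Q)\le\hat h+\epsilon,\qquad R^*(\mathcal Q)\ge\min\Big\{\frac18,\frac{\gamma K}{96m}\Big\}.$$

*(c) Let $C=2$, $k=1$ and $0<K\le m$. Consider the hinge loss, whose empirical floor is the fraction $\hat\tau$ of triplets with a collision. There are class distributions and a prior on maps with $\|f(\cdot)\|^2\le3/2$ such that, with probability at least $1/3$, some $\mathcal Q$ satisfies*
$$\mathrm{KL}(\mathcal Q\|\mathcal P)\le K,\qquad\widehat L_{\rm hinge}(\mathcal Q)\le\hat\tau,\qquad R^*(\mathcal Q)\ge\tfrac1{96}\sqrt{K/m}.$$

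*(d) Let $m\ge3$ and $k=m-1$. There are class distributions and a fixed $f$ with $\|f(\cdot)\|^2\le100\ln m$ such that $L_{\rm un}(f)\ge2\ln m$, while with probability at least $1/4$ over $m$ iid pairs,*
$$\widehat L_{\rm rec}(f)\le\hat h_{\rm rec}+m^{-5}\le\ln m+m^{-5}.$$

Part (b) matches the complexity term of (7) in $\mathrm{KL}$, $m$, $k$ and $C$ simultaneously. Part (c) shows that the fast rate cannot be extended to all the losses covered by Nozawa et al. (2020). In part (d), the generalisation gap of the contrastive loss diverges for a single feature map, on an event where the bound of Theorem 6 is $O(1/m)$.

## 4 FROM BOUNDS TO A LEARNING RULE

Let $\eta=\lambda/(1+\lambda)$. Minimising $\Psi_\lambda$ is equivalent to minimising
$$\widehat L_{\rm un}(\mathcal Q)+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}{\eta m}.\tag{9}$$
For a fixed prior, this is the objective of Nozawa et al. (2020). It requires no knowledge of $\rho$, $B$ or $\hat h$.

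**Corollary 9.** *Let $\mathcal C$ be finite and $\lambda\in(0,1]$. Let $\widehat{\mathcal Q}$ be a measurable minimiser of (9) over a fixed family $\mathcal M$ of posteriors. Then*
$$\mathbb E_UR_{\rm all}(\widehat{\mathcal Q})\le\frac{\lambda\gamma}{1-2^{-\lambda}}\,\inf_{\mathcal Q\in\mathcal M}\Big\{L_{\rm un}(\mathcal Q)-h+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}{\eta m}\Big\}.$$
*For iid pairs, $k=m-1$ and $\widehat L_{\rm rec}$ in (9), the same bound holds for $R_{\rm rec}$ with $\gamma$ replaced by $1$.*

*Proof.* We have $-\ln G\ge1-G$ and $(1-\eta)\lambda=\eta$. The variable (6) therefore satisfies $Y\ge\eta m\,(L_\lambda^{\rm avg}-\widehat L_{\rm un}+\hat h)$. By Lemma 2,
$$\mathbb EL_\lambda^{\rm avg}(\widehat{\mathcal Q})\le\mathbb E\Big[\widehat L_{\rm un}(\widehat{\mathcal Q})-\hat h+\frac{\mathrm{KL}(\widehat{\mathcal Q}\|\mathcal P)}{\eta m}\Big].$$
Replacing $\widehat{\mathcal Q}$ by a fixed $\mathcal Q\in\mathcal M$ cannot decrease the right-hand side. Conclude with $\mathbb E\hat h=h$, Lemma 4(a) and (1).

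In the recycled case, use the function $G$ from the proof of Theorem 6 and Lemma 4(b). For iid pairs, $\mathbb E\widehat L_{\rm rec}=L_{\rm un}$ and $\mathbb E\hat h_{\rm rec}=h$. ∎

For example, suppose a finite class $\mathcal F$ contains a map whose loss is within $\epsilon$ of the floor. Take $\mathcal P$ uniform, $\lambda=1$, and let $\mathcal M$ consist of the point masses. The empirical minimiser then has expected error at most $2\gamma(\epsilon+2\ln|\mathcal F|/m)$.

## 5 CONCLUSION

Class collisions raise the logistic contrastive loss, but they do not slow down learning. Above the collision floor, the downstream error obeys a PAC-Bayes bound with complexity term $\mathrm{KL}/m$, for unbounded features and with either independent or recycled negative samples.

The analysis relies on the two members of a pair being independent given their latent class. With recycled samples, it covers classifiers built from the training points, and not the exact class means. Extending it to general data augmentation and evaluating the certificates on trained networks remain open.

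## A PROOF OF PROPOSITION 8

### A.1 THE FACTOR $\gamma$

Let $\mathcal D_c$ be the point mass at $c$, and let $f(c)=Be_c$ with the $e_c$ orthonormal. Put $a=e^{-B^2}$. Then $L^\mu_{\rm all}(f)=\ln(1+(C-1)a)$.

Since $N-1$ is binomial with parameters $k$ and $1/C$, we have $\mathbb E\frac{k+1}N=C\big(1-(1-1/C)^{k+1}\big)$. Thus
$$L_{\rm un}(f)-h=\mathbb E\ln\Big(1+a\,\frac{k+1-N}N\Big)\le a\,(C-1)\,\tau_k.$$
Letting $a\to0$ shows that any valid factor is at least $1/\tau_k$.

With $t=k/(C-1)$, we have $(1-1/C)^k\ge e^{-t}$, so $\gamma\tau_k\le(1+1/t)(1-e^{-t})$. This function tends to $1$ at $0$ and at infinity. Its stationary points satisfy $e^t=1+t+t^2$, and there it equals $(1+t)^2/(1+t+t^2)\le4/3$. Hence $1/\tau_k\ge3\gamma/4$. ∎

### A.2 THE COMPLEXITY TERM

Let $\mathcal D_c$ be uniform on $\{c\}\times\{1,\dots,4m\}$. Group the classes into pairs of twins. Take an orthonormal family with one vector $e_c$ for each class and one vector for each pair of twins. Write $v_c$ for the vector of the pair containing $c$. For $\omega\in\{0,1\}^{4m}$, define
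$$f_\omega(c,u)=\beta\,\big(v_c+(1-\omega_u)e_c\big),$$
where $\beta>0$ satisfies $ke^{-\beta^2}\le\epsilon$. Under $\mathcal P$, the $\omega_u$ are independent Bernoulli variables with mean $p=\min\{1/2,\gamma K/(24m)\}$.

Call a tuple *exposed* if some negative sample belongs to the class of the anchor or to its twin. This has probability at most $\min\{1,2k/C\}\le3/\gamma$. By Markov's inequality, with probability at least $1/2$ there are at most $6m/\gamma$ exposed tuples.

On that event, let $\mathcal Q$ be $\mathcal P$ conditioned on $\omega_u=0$ for the coordinates $u$ of the anchors and positive samples of exposed tuples. Then
$$\mathrm{KL}(\mathcal Q\|\mathcal P)\le\frac{12m}\gamma\ln\frac1{1-p}\le\frac{24mp}\gamma\le K.$$

In an exposed tuple, the positive sample has inner product $2\beta^2$ with the anchor. Negative samples of the same class have at most $2\beta^2$, and the others at most $\beta^2$. In any other tuple, the positive sample has at least $\beta^2$ and the negative samples have $0$. In both cases, the loss is at most $\ln(N+ke^{-\beta^2})\le\ln N+\epsilon$.

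At least half of the coordinates are unconditioned, so the expected fraction with $\omega_u=1$ is at least $p/2$. On these coordinates twins have identical features, and any classifier errs with probability at least $1/2$. Hence $R^*(\mathcal Q)\ge p/4$. ∎

### A.3 THE HINGE LOSS

Let $\mathcal C=\{-1,1\}$, and let $\mathcal D_c$ be uniform on $\{c\}\times\{1,\dots,20m^2\}$. Put $t=\sqrt{K/m}$ and $p=t/48$, and define
$$f_{\omega,\sigma}(c,u)=(1-\omega_u)\,\big(c,\ \sigma_u/\sqrt2\big).$$
Under $\mathcal P$, the $\sigma_u$ are uniform signs and the $\omega_u$ are Bernoulli with mean $p$, all independent.

The $3m$ coordinates $u$ in the sample are distinct with probability at least $3/4$. Independently, $\hat\tau\ge1/2$ with probability at least $1/2$. Assume both events, which together have probability at least $3/8$.

Obtain $\mathcal Q$ from $\mathcal P$ by letting the sign of each anchor agree with that of its positive sample with probability $(1+t)/2$, independently across triplets. Bounding each binary relative entropy by the $\chi^2$-divergence gives $\mathrm{KL}(\mathcal Q\|\mathcal P)\le mt^2=K$.

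Suppose $\omega$ vanishes on the three points of a triplet, and call their signs $\sigma,\sigma^+,\sigma^-$. Without a collision, the margin is at least $1$ and the hinge loss is $0$. With a collision, the loss is $1-\frac12\sigma(\sigma^+-\sigma^-)$, whose mean under $\mathcal Q$ is $1-t/2$.

The event that $\omega$ does not vanish on the triplet has probability at most $3p$, and the loss never exceeds $4$. Therefore
$$\widehat L_{\rm hinge}(\mathcal Q)\le\hat\tau\,(1-t/2)+12p\le\hat\tau.$$
When $\omega_u=1$, both classes are mapped to $0$. Hence $R^*(\mathcal Q)\ge p/2=t/96$. ∎

### A.4 THE EXPECTED CONTRASTIVE LOSS

Let $B^2=100\ln m$ and $p=1/(2m)$. Each $\mathcal D_c$ puts mass $1-p$ on the point $c$ and mass $p$ on a common point $\star$. With orthonormal vectors $e_\star$ and $(e_c)$, set
$$f(c)=\tfrac B4\,(e_\star+e_c),\qquad f(\star)=Be_\star.$$
The inner product of $f(c)$ is $B^2/8$ with itself, $B^2/16$ with $f(c')$ for $c'\ne c$, and $B^2/4$ with $f(\star)$.

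With probability $(1-p)^{2m}\ge1/4$, the point $\star$ is absent from the sample. In that case,
$$\widehat L_{\rm rec}(f)\le\hat h_{\rm rec}+me^{-B^2/16}\le\hat h_{\rm rec}+m^{-5}.$$

A fresh tuple has loss at least $B^2/8$ whenever $\star$ is among its negative samples and is neither the anchor nor the positive sample. Since $m\ge3$,
$$L_{\rm un}(f)\ge(1-p)^2\big(1-(1-p)^{m-1}\big)\frac{B^2}8\ge\frac{25}{36}\big(1-e^{-1/3}\big)\frac{B^2}8\ge2\ln m.\qquad∎$$
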